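# Limit Theorems and Confidence Bands for Functional Convex Averages Without Smoothness of the Mean

Claude

*Autonomous unpublished manuscript*

Short title. Convex Averaging Without Smoothness.

## Abstract

The functional convex average of Liu and Müller (2004) summarizes time-warped curves by averaging their warping functions and their amplitude functions separately. Its known functional limit theorem requires mean-square Lipschitz trajectories and continuously differentiable mean functions. We study how much of this is necessary. Throughout, the pairs of warping and amplitude functions are i.i.d. and fully observed, and the amplitudes are continuous, pathwise and in mean square. On the open set where the warping has positive variance, the normalized error converges weakly, locally uniformly, if and only if the convex mean is continuously differentiable and the amplitudes obey the central limit theorem there.

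Simultaneous inference needs much less. Suppose that the amplitudes obey the central limit theorem in the uniform norm. If the convex mean is Lipschitz, the supremum norm of the normalized error has a limit law, even when uniform weak convergence fails. If the convex mean is merely continuous, the distance function of the estimated graph still has a Gaussian limit in local $L^p$ at rate $\sqrt n$, and the Hausdorff error has a limit law. In both cases the bootstrap is consistent and, for nondegenerate limits, yields asymptotically exact simultaneous bands. For curves in a fixed Hölder ball we also prove a finite-sample coverage bound that is uniform over all synchronizing maps.

Key words: Bootstrap, curve registration, distance function, functional data analysis, Hausdorff distance, necessary and sufficient conditions, simultaneous inference, warping.

## 1. Introduction

When curves vary in timing as well as in size, their pointwise average blurs the features they share. The usual remedy is to synchronize the curves first, for instance by matching landmarks (Kneip and Gasser 1992). Liu and Müller (2004), hereafter LM, gave a stochastic formulation. Each curve corresponds to an increasing time transformation $X$ and an amplitude function $Y$. The functional convex mean is $m=EY\circ(EX)^{-1}$, and it is estimated by the functional convex average $\hat m_n=\bar Y_n\circ\bar X_n^{-1}$.

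The main result of LM, their Theorem 4.3, gives a Gaussian limit for $\sqrt n(\hat m_n-m)$ in the uniform norm. It assumes that $X$ and $Y$ are mean-square Lipschitz, that $EX$ and $EY$ are continuously differentiable, and that $(EX)'$ is bounded away from zero. LM derive pointwise intervals and suggest, without proof, the bootstrap for simultaneous bands. Their assumptions concern the output of the synchronization, and can fail even when all observed curves are straight lines.

Related limit theorems also rely on smoothness. Chakraborty and Panaretos (2021) obtain weak convergence for synchronization by local variation, in a rank-one model with continuously differentiable curves and warps. Petersen, Liu and Divani (2021) construct bands for conditional Wasserstein mean densities under smoothness conditions on transport maps. The bands of Bastian (2026) allow rough curves, but concern the cross-sectional mean, which involves no composition with an estimated inverse.

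Nonsmooth compositions have been studied for other statistics. Beare and Kaji (2025, 2026) characterize $L^1$ convergence of quantile and P–P processes in terms of absolute continuity. Bücher, Segers and Volgushev (2014) showed that supremum norms can converge when uniform weak convergence fails; for copulas they require partial derivatives that are continuous outside a null set. Bootstrap confidence sets in Hausdorff distance were developed by Chen, Genovese and Wasserman (2015, 2017) for smooth ridges and level sets.

We prove three limit theorems, one for each of three levels of regularity of $m$.

1. For continuous and mean-square continuous amplitudes, Theorem 4.1 gives necessary and sufficient conditions for the convergence in the LM theorem, locally on the set where the warping is random. We also correct a sign in the limit.
2. For amplitudes that obey the central limit theorem, Theorem 4.2 gives the limit law of the maximal error for every Lipschitz $m$. No continuity of $m'$ is needed anywhere.
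3. For the same amplitudes, Theorem 4.3 removes all smoothness assumptions on $m$ by measuring the error through the distance to the graph. It covers nowhere differentiable means.

None of these results restricts the warping functions. The last two validate bootstrap bands, including the one suggested by LM. We know of no earlier bootstrap limit theorem for the Hausdorff error of an arbitrary continuous graph.

Section 2 sets up the model, and section 3 gives examples outside the scope of the LM theorem. The limit theorems are stated in section 4 and applied to confidence bands in section 5. Section 6 discusses limitations. All proofs are collected in the Appendix.

## 2. Time Synchronization Model and Assumptions

**2.1 Functional Convex Means and Averages.** Let $I=[0,T]$. Let $X$ be a random increasing homeomorphism from $[0,1]$ onto $I$, and let $Y$ be a real process on $[0,1]$. The observed curve is $\tilde Y=Y\circ X^{-1}$. In practice $X$ is computed from $\tilde Y$ by a fixed synchronizing rule, but any dependence between them is allowed. The data are i.i.d. copies $(X_i,Y_i)$, $1\le i\le n$. Write $\mu_X=EX$ and $\mu_Y=EY$. We use two conditions:

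(C1) $Y$ has continuous paths, and $t\mapsto Y(t)$ is a continuous map into $L^2(P)$.

(C2) $\sqrt n(\bar Y_n-\mu_Y)$ converges weakly in $C[0,1]$.

The function $\mu_X$ is an increasing homeomorphism, so under (C1) the convex mean $m=\mu_Y\circ\mu_X^{-1}$ is continuous. The assumptions of LM imply (C1) and (C2), by Kolmogorov's criterion applied to a continuous version. They also imply $m\in C^1(I)$.

It is convenient to change the time scale. Put $H=X\circ\mu_X^{-1}$ and $V=Y\circ\mu_X^{-1}$. Then $EH(x)=x$, $EV(x)=m(x)$ and $\hat m_n=\bar V_n\circ\bar H_n^{-1}$. Define

$$A_n=\sqrt n(\bar H_n-\mathrm{id}),\quad B_n=\sqrt n(\bar V_n-m),\quad W_n=(A_n,B_n),\quad \xi_n=\sqrt n(\hat m_n-m).$$

Let $G=(A,B)$ be the centered Gaussian process with the covariance of $(H,V)$. The warping is random on

$$U=\{x\in I:\ \operatorname{var}H(x)>0\},$$

which is an open subset of $(0,T)$.

We write $\|\cdot\|$ and $\|\cdot\|_K$ for supremum norms over the whole domain and over $K$, and $\Rightarrow$ for weak convergence. Stars denote quantities computed from $n$ pairs drawn with replacement from the data. Thus $\xi_n^*=\sqrt n(\hat m_n^*-\hat m_n)$ and $W_n^*=\sqrt n(\bar H_n^*-\bar H_n,\bar V_n^*-\bar V_n)$. The distance $d_{BL}$ between two laws is the largest difference of their integrals over 1-Lipschitz functions bounded by 1. The symbol $\Rightarrow^*$ means that the conditional law given the data converges in $d_{BL}$, in probability.

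**2.2 Conditions on the Observed Curves.** Monotonicity makes assumptions on $X$ unnecessary. It also allows (C1) and (C2) to be checked before synchronization.

**Proposition 2.1**

(a) *For every law of $X$, $A_n\Rightarrow A$ in $C(I)$.*

(b) *Under (C1) and (C2), $W_n\Rightarrow G$ and $W_n^*\Rightarrow^*G$ in $C(I,\mathbb R^2)$.*

(c) *Suppose that $|\tilde Y(x)-\tilde Y(y)|\le L|x-y|^\beta$ on $I$, where $0<\beta\le1$ and $E\{L^2+\tilde Y(0)^2\}<\infty$. Then (C1) and (C2) hold for every synchronization. If $\beta=1$ and $L$ is constant, then $m$ is $L$-Lipschitz.*

## 3. Examples of Nonsmooth Synchronization and Nonsmooth Means

In all three examples $T=1$.

**3.1 Area Under a Curve That Starts at Zero.** Let $\tilde Y(x)=x(1+\theta x)$ with $\theta$ uniform on $[0,1]$. Use the area-under-the-curve rule of LM, $X^{-1}(x)=\int_0^x\tilde Y/\int_0^1\tilde Y$. Then $X(t)\ge\sqrt t$, so $\mu_X$ is not differentiable at $0$ and the LM theorem does not apply.

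By Proposition 2.1(c), $m$ is Lipschitz. Differentiating under the expectation shows that $m\in C^1(0,1)$. Theorem 4.2(b) therefore gives weak convergence of $\xi_n$ in $C[0,1]$.

**3.2 Landmark Registration of Straight Lines.** Let $\tilde Y(x)=a(x-\theta)$, where $(\theta,a)$ equals $(1/4,1)$ or $(3/4,2)$ with equal probability. Align the zero crossings, taking $X(1/2)=\theta$ and $X$ linear on each half of $[0,1]$. Then $\mu_X=\mathrm{id}$ and $U=(0,1)$. The slope of $m$ is $2E(a\theta)=7/4$ to the left of $1/2$, and $2E\{a(1-\theta)\}=5/4$ to the right.

The average $\hat m_n$ is piecewise linear with its zero and its kink at $\bar\theta_n$. Hence, for a standard normal $N$,

$$\xi_n(1/2)\Rightarrow-\tfrac7{16}\max(N,0)+\tfrac5{16}\max(-N,0).$$

This limit is not Gaussian, and by Theorem 4.1 the process $\xi_n$ has no weak limit in $C[0,1]$. Theorem 4.2 nevertheless gives a limit law for $\|\xi_n\|$ that the bootstrap estimates consistently.

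**3.3 A Nowhere Differentiable Mean.** Let $Y$ be a fixed continuous, nowhere differentiable function. Let $X(t)=t+\theta t(1-t)$ with $\theta$ uniform on $[-1/2,1/2]$. Then $m=Y$ and $U=(0,1)$. By Theorem 4.1, $\|\xi_n\|$ is not bounded in probability. Since (C1) and (C2) hold trivially, Theorem 4.3 still applies.

## 4. Asymptotics of Functional Convex Averages

**4.1 Necessary and Sufficient Conditions.** Wherever $m'$ exists, put

$$\Xi(x)=B(x)-m'(x)A(x).\tag{1}$$

**Theorem 4.1** *Assume (C1), and let $K$ range over the compact intervals contained in $U$.*

(a) *$\|\xi_n\|_K=O_p(1)$ for every $K$ if and only if $m$ is locally Lipschitz on $U$ and $\|B_n\|_K=O_p(1)$ for every $K$.*

(b) *$\xi_n$ converges weakly in $C(K)$ for every $K$ if and only if $m\in C^1(U)$ and $B_n$ converges weakly in $C(K)$ for every $K$. The limit is then $\Xi$.*

Sufficiency is a delta-method argument. The main content is necessity: tightness of the estimation error forces continuous differentiability of the target.

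In the version of LM dated December 31, 2003, the limit has a plus sign in place of the minus sign in (1). The slip occurs between their equations (44) and (45). As a check, take $\tilde Y(x)=x+\theta$. Then $V=H+\theta$ and $\xi_n=\sqrt n(\bar\theta_n-E\theta)=B_n-A_n$ under every synchronization.

**4.2 Lipschitz Mean Curves.** For Lipschitz $m$, formula (1) defines a bounded process almost everywhere on $I$.

**Theorem 4.2** *Assume (C1) and (C2), and let $m$ be Lipschitz on $I$.*

(a) *For $1\le p<\infty$,*

$$(\xi_n,\|\xi_n\|)\Rightarrow(\Xi,\operatorname{ess\,sup}|\Xi|)\quad\text{in }L^p(I)\times\mathbb R,$$

*and $(\xi_n^*,\|\xi_n^*\|)$ has the same limit in the sense of $\Rightarrow^*$.*

(b) *$\xi_n$ converges weakly in $C(I)$ if and only if $m\in C^1(U)$. The limit is then $\Xi$, with $m'A$ set to zero outside $U$.*

Part (b) contains the corrected LM theorem. The $L^p$ component of (a) is close to the composition lemma of Beare and Kaji (2026). Simultaneous inference rests on the other component, the supremum norm. Bootstrap consistency for it is notable because kinks such as the one in section 3.2 invalidate the bootstrap pointwise (Dümbgen 1993; Fang and Santos 2019).

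**4.3 Arbitrary Continuous Mean Curves.** Let $\gamma(x)=(x,m(x))$. The graphs of $m$ and $\hat m_n$ are

$$\Gamma=\gamma(I),\qquad \hat\Gamma_n=\{\gamma(x)+n^{-1/2}W_n(x):x\in I\}.\tag{2}$$

Let $D(z)$, $\hat D_n(z)$ and $\hat D_n^*(z)$ be the Euclidean distances from $z\in\mathbb R^2$ to the graphs of $m$, $\hat m_n$ and $\hat m_n^*$. Define

$$\zeta_n=\sqrt n(\hat D_n-D),\qquad\zeta_n^*=\sqrt n(\hat D_n^*-\hat D_n).$$

For nonempty compact sets $E$ and $F$, the triangle inequality gives

$$e(E,F):=\max_{z\in E}\operatorname{dist}(z,F)=\sup_{z\in\mathbb R^2}\{\operatorname{dist}(z,F)-\operatorname{dist}(z,E)\}.\tag{3}$$

Thus $\sup\zeta_n=\sqrt n\,e(\Gamma,\hat\Gamma_n)$, and $\|\zeta_n\|$ is $\sqrt n$ times the Hausdorff distance between the two graphs.

Call $z$ *regular* if $z\notin\Gamma$ and $D$ is differentiable at $z$. Almost every $z$ is regular, because $\Gamma$ is a null set and $D$ is Lipschitz. Let $z$ be regular and let $\gamma(x)$ be a nearest point of $\Gamma$. Then $D\le|\cdot-\gamma(x)|$ with equality at $z$, so

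$$\nu(z):=\nabla D(z)=\{z-\gamma(x)\}/D(z).$$

The nearest point is therefore unique. We denote it by $\gamma(\kappa(z))$ and define the centered Gaussian field

$$\zeta(z)=-\langle\nu(z),G(\kappa(z))\rangle.\tag{4}$$

**Theorem 4.3** *Assume (C1) and (C2). For every bounded measurable $\Omega\subset\mathbb R^2$ and $1\le p<\infty$,*

$$(\zeta_n,\ \sup\zeta_n,\ \|\zeta_n\|)\Rightarrow(\zeta,\ \operatorname{ess\,sup}\zeta,\ \operatorname{ess\,sup}|\zeta|)\quad\text{in }L^p(\Omega)\times\mathbb R^2,$$

*where all suprema extend over the whole plane. The triple $(\zeta_n^*,\sup\zeta_n^*,\|\zeta_n^*\|)$ has the same limit in the sense of $\Rightarrow^*$.*

If $x=\kappa(z)$ is an interior point at which $m$ is differentiable, then $\zeta(z)=\pm\Xi(x)/\sqrt{1+m'(x)^2}$. So (4) extends (1) to graphs without tangents.

For smooth curves, the link between Hausdorff distance and maximal normal displacement is well known (see Yezzi and Mennucci 2004). Our proof uses the envelope argument of Danskin (1967) and, as in Clarke (1975), integration of $\nabla D$ along almost every segment. The bootstrap statement comes from a further observation. At scale $n^{-1/2}$ the perturbation in (2) is locally almost a translation, and translations preserve distances however rough the graph is.

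## 5. Simultaneous Confidence Bands

**5.1 Asymptotically Exact Bands.** Consider the two bands

$$\mathcal B_n(r)=\{z\in I\times\mathbb R:\ \hat D_n(z)\le r/\sqrt n\},$$

$$\mathcal B_n^{v}(r)=\{(x,y)\in I\times\mathbb R:\ |y-\hat m_n(x)|\le r/\sqrt n\}.$$

The second is the usual band of constant vertical width. The first is swept out by a disc moving along the estimated curve. It also has an interval above each $x$, since that section is a union of intervals whose centers form a connected set.

Let $\hat q_n$ and $\hat q_n^v$ be the conditional $(1-\alpha)$-quantiles of $\sup\zeta_n^*=\sqrt n\,e(\hat\Gamma_n,\hat\Gamma_n^*)$ and of $\|\xi_n^*\|$. Neither requires a derivative estimate or a bandwidth.

**Corollary 5.1** *Assume (C1) and (C2), and let $0<\alpha<1/2$.*

(a) *If $\operatorname{var}\zeta(z)>0$ on a set of positive measure, then $P\{\Gamma\subset\mathcal B_n(\hat q_n)\}\to1-\alpha$.*

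(b) *If $m$ is Lipschitz and $\operatorname{var}\Xi(x)>0$ on a set of positive measure, then $P\{\Gamma\subset\mathcal B_n^v(\hat q_n^v)\}\to1-\alpha$.*

By continuity of the covariance, both variance conditions hold if $(X(t),Y(t))$ has a nonsingular covariance matrix for one value of $t$.

**5.2 Uniformity Over Synchronizing Maps.** Let $\mathcal P(\beta,M)$ be the set of all laws of $(X,Y)$ under which, almost surely, $|\tilde Y|\le M$ and $|\tilde Y(x)-\tilde Y(y)|\le M|x-y|^\beta$ on $I$. The warping is unrestricted.

**Theorem 5.1** *Let $0<\beta\le1$, $b=\min(\beta,1/2)$ and $\rho_n=n^{-b/8}\sqrt{\log n}$. There is a constant $C=C(\beta,M,T)$ such that, for all $n\ge2$, $P\in\mathcal P(\beta,M)$, $\alpha\in(0,1)$ and $\eta\in(0,1]$,*

$$P\{\Gamma\subset\mathcal B_n(\hat q_n+\eta)\}\ge1-\alpha-C\sqrt{\rho_n/\eta},$$

$$P\{\Gamma\subset\mathcal B_n(\hat q_n-\eta)\}\le1-\alpha+C\sqrt{\rho_n/\eta}.$$

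*If $\beta=1$, the same bounds hold for $\mathcal B_n^v$ and $\hat q_n^v$.*

With $\eta=1/\log n$, an enlargement of the radius by $o(n^{-1/2})$ makes the band asymptotically valid uniformly over the class. No nondegeneracy is needed for this.

## 6. Discussion and Conclusions

Suppose that the amplitudes satisfy (C1) and (C2). Locally on the set where the warping is random, a Lipschitz mean is then equivalent to the uniform root-$n$ rate, and a continuously differentiable mean is equivalent to uniform weak convergence. Neither property is needed for a Gaussian limit of the distance function or, in nondegenerate cases, for exact simultaneous bands.

Several questions remain. When $m$ is not Lipschitz on $I$, our characterization of uniform weak convergence does not extend to the boundary of $U$. The exponent in Theorem 5.1 is not claimed to be optimal. As in LM, the curves are fully observed and the synchronized pairs are independent, so measurement error and registration to an estimated template are not covered. Lemmas A.2–A.4 below are deterministic, and could be used in those settings once limit theorems for $W_n$ and $W_n^*$ are available.

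## APPENDIX

Write $\epsilon_n=n^{-1/2}$ and $\omega(g;\delta)=\sup_{|x-y|\le\delta}|g(x)-g(y)|$. For a class $\mathcal F$ of functions, let $N(s)$ be its $L^2(P)$ bracketing number, and let $\operatorname{Log}=\max(1,\log)$. We use four known facts.

(F1) If $\int_0^1\sqrt{\operatorname{Log}N(s)}\,ds<\infty$, the empirical process $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian limit (van der Vaart 1998, Theorem 19.5).

(F2) If $\mathcal F$ has envelope $F$ and $Pf^2<\sigma^2$ for all $f\in\mathcal F$, then $E\|\mathbb G_n\|_{\mathcal F}$ is at most a universal constant times

$$\int_0^\sigma\sqrt{\operatorname{Log}N(s)}\,ds+\sqrt n\,P\Big[F\,1\big\{F>\sqrt n\,\sigma/\sqrt{\operatorname{Log}N(\sigma)}\big\}\Big]$$

(van der Vaart 1998, Lemma 19.34).

(F3) If i.i.d. elements of a separable Banach space obey the central limit theorem, their centered and normalized bootstrap mean has the same limit in the sense of $\Rightarrow^*$ (Giné and Zinn 1990).

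(F4) A centered Gaussian measure on a separable Banach space is log-concave (Borell 1974), and gives positive mass to every ball centered at zero.

**Proof of Proposition 2.1.** We begin with (c). Since $\|Y\|\le|\tilde Y(0)|+LT^\beta$, dominated convergence gives (C1).

After multiplying $L$ by a constant, we may replace $\beta$ by $b=\min(\beta,1/2)$. Put $\lambda(x)=E\{L^2H(x)\}$, which is continuous and nondecreasing. Recall that $V=\tilde Y\circ H$. For $x<y$, monotonicity of $H$ and Hölder's inequality give

$$\begin{aligned}
\sup_{x\le u\le y}|V(u)-V(x)|&\le L\{H(y)-H(x)\}^b,\\
E\big[L^2\{H(y)-H(x)\}^{2b}\big]&\le(EL^2)^{1-2b}\{\lambda(y)-\lambda(x)\}^{2b}.
\end{aligned}\tag{5}$$

Divide $I$ into $k$ intervals with equal increments of $\lambda$. By (5), the class $\{V(x):x\in I\}$ is covered by $k$ brackets of size at most $2(EL^2)^{1/2}(T/k)^b$. So (F1) applies. Since $C(I)$ is closed in $\ell^\infty(I)$, (C2) follows.

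If $\beta=1$ and the original $L$ is constant, then $|m(y)-m(x)|\le LE\{H(y)-H(x)\}=L(y-x)$.

Part (a) is the same bracketing argument with $\tilde Y$ replaced by the identity. In (b), both coordinates of $W_n$ are tight, and the finite-dimensional laws converge by the multivariate central limit theorem. The bootstrap statement is (F3). ∎

The necessity part of Theorem 4.1 rests on the following observation.

**Lemma A.1** *Let $m$ be continuous, let $J\subset I$ be an interval, and let $s\in\mathbb R$ and $c\ge0$. Suppose that, for infinitely many $n$, every $x\in J$ admits a step $\ell\in[\epsilon_n,4\epsilon_n]$ with $x+\ell\in I$ and*

$$|m(x+\ell)-m(x)-s\ell|\le c\ell.$$

*Then all chord slopes of $m$ on $J$ lie in $[s-c,s+c]$.*

*Proof.* Let $x<y$ be in $J$. Starting at $x$, take such steps until first reaching a point $y_n\ge y$. Then $y_n\le y+4\epsilon_n$, and summing over the steps gives $|m(y_n)-m(x)-s(y_n-x)|\le c(y_n-x)$. Let $n\to\infty$. ∎

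**Proof of Theorem 4.1.** *Step 1: reduction.* Since $\hat m_n\circ\bar H_n=\bar V_n$,

$$R_n:=\xi_n\circ\bar H_n=B_n-Q_n,\qquad Q_n(x)=\frac{m(x+\epsilon_nA_n(x))-m(x)}{\epsilon_n}.\tag{6}$$

By Proposition 2.1(a), $\|\bar H_n^{-1}-\mathrm{id}\|=\|\bar H_n-\mathrm{id}\|=O_p(\epsilon_n)$. Let $K$ lie in the interior of a compact interval $K'\subset U$. With probability tending to one, $\|R_n\|_K\le\|\xi_n\|_{K'}$ and $\|\xi_n\|_K\le\|R_n\|_{K'}$. On the same event, $\|\xi_n-R_n\|_K$ is at most the modulus of continuity of either process on $K'$, evaluated at $\|\bar H_n-\mathrm{id}\|$. We may therefore replace $\xi_n$ by $R_n$ in both parts of the theorem.

If $m$ is locally Lipschitz on $U$, then $\|Q_n\|_K=O_p(1)$. By (6), $\|R_n\|_K=O_p(1)$ is then equivalent to $\|B_n\|_K=O_p(1)$.

If $m\in C^1(U)$, the mean value theorem gives $\|Q_n-m'A_n\|_K=o_p(1)$. Then $R_n$ is tight in $C(K)$ if and only if $B_n$ is. In that case the multivariate central limit theorem gives $W_n\Rightarrow G$ and $R_n\Rightarrow\Xi$ on $K$.

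It remains to deduce the regularity of $m$ from the behavior of $R_n$. Fix $x_0\in U$. Since $A_n(x_0)$ has a nondegenerate normal limit, there is $\pi>0$ with

$$P\{2\le A_n(x_0)\le3\}\ge\pi\quad\text{for all large }n.\tag{7}$$

The variances of $A_n(x)-A_n(x_0)$ and $B_n(x)-B_n(x_0)$ do not depend on $n$ and tend to zero as $x\to x_0$. The variances of $B_n(x)$ are uniformly bounded.

*Step 2: boundedness implies the Lipschitz property.* Suppose that $\|R_n\|_K=O_p(1)$ for every $K$. By this and Chebyshev's inequality, there are a compact interval $J\subset U$ centered at $x_0$ and a constant $M_0$ such that, for all $x\in J$ and large $n$, each of the events

$$|A_n(x)-A_n(x_0)|>1,\qquad|B_n(x)|>M_0,\qquad|R_n(x)|>M_0$$

has probability at most $\pi/4$. For each $x\in J$ there is thus an outcome in the event (7) at which none of the three occurs.

At this outcome, $\ell=\epsilon_nA_n(x)$ lies in $[\epsilon_n,4\epsilon_n]$ and $x+\ell=\bar H_n(x)\in I$. By (6), $|m(x+\ell)-m(x)|\le2M_0\ell$. The existence of such an $\ell$ is a deterministic property of $m$. Lemma A.1 now shows that $m$ is Lipschitz on $J$ with constant $L_0=2M_0$.

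*Step 3: tightness implies continuous differentiability.* Suppose that $R_n$ is tight in every $C(K)$, so that Step 2 applies. Fix $\delta\in(0,1)$. For large $n$, the ratio $Q_n(x_0)/A_n(x_0)$ lies in $[-L_0,L_0]$ on the event (7). Divide this range into $k$ intervals of length at most $\delta$. By the pigeonhole principle, there is $s\in[-L_0,L_0]$ such that

$$E_n=\{2\le A_n(x_0)\le3,\ |Q_n(x_0)-sA_n(x_0)|\le3\delta\}$$

has probability at least $\pi/k$ for infinitely many $n$.

Tightness and Chebyshev's inequality give an interval $J'\subset J$ centered at $x_0$ with the following property. For large $n$ and every $x\in J'$, with probability greater than $1-\pi/k$, the increments of $A_n$, $B_n$ and $R_n$ between $x_0$ and $x$ are all at most $\delta$ in absolute value.

For infinitely many $n$ and every $x\in J'$, this event meets $E_n$. At a common outcome, $A_n(x)\in[1,4]$ and, by (6),

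$$|Q_n(x)-sA_n(x)|\le2\delta+3\delta+L_0\delta.$$

By Lemma A.1, all chord slopes on $J'$ are within $(5+L_0)\delta$ of $s$. Since $\delta$ is arbitrary, the chord slopes converge as both endpoints tend to $x_0$. This holds for every $x_0\in U$, so $m'$ exists and is continuous on $U$. ∎

For $g=(g_1,g_2)\in C(I,\mathbb R^2)$, let $\Gamma[g]=(\gamma+g)(I)$. Call $g$ *admissible* if $\mathrm{id}+g_1$ is an increasing homeomorphism of $I$. Then $\Gamma[g]$ is the graph of a continuous function $m[g]$. In particular,

$$\hat m_n=m[\epsilon_nW_n],\qquad\hat m_n^*=m[\epsilon_n(W_n+W_n^*)].$$

In Lemmas A.2 and A.4, $\epsilon_n$ may be any positive null sequence. In both, $h_n\to h$ and $g_n\to g$ in $C(I,\mathbb R^2)$, and $w_n=h_n+g_n$.

**Lemma A.2** *Let $m$ be $L$-Lipschitz, and let $\epsilon_nh_n$ and $\epsilon_nw_n$ be admissible. Put*

$$\Delta_n=(m[\epsilon_nw_n]-m[\epsilon_nh_n])/\epsilon_n,\qquad\phi=g_2-m'g_1.$$

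*Then $\Delta_n\to\phi$ boundedly and almost everywhere, and $\|\Delta_n\|\to\operatorname{ess\,sup}|\phi|$. If $m\in C^1(U)$ and $g_1=0$ outside $U$, the convergence is uniform, with $m'g_1$ set to zero outside $U$.*

*Proof.* For $y\in I$, define $u$ and $v$ by $u+\epsilon_nh_{n1}(u)=y=v+\epsilon_nw_{n1}(v)$. Then

$$\Delta_n(y)=\frac{m(v)-m(u)}{\epsilon_n}+w_{n2}(v)-h_{n2}(u),\qquad\frac{u-v}{\epsilon_n}=w_{n1}(v)-h_{n1}(u).\tag{8}$$

Uniformly in $y$, both $u$ and $v$ equal $y+O(\epsilon_n)$, and hence $w_n(v)-h_n(u)=g(y)+o(1)$. So $\Delta_n$ is uniformly bounded, and $\Delta_n(y)\to\phi(y)$ wherever $m$ is differentiable. This gives $\liminf\|\Delta_n\|\ge\operatorname{ess\,sup}|\phi|$.

Let $J_n(y)$ be the interval between $u$ and $v$. If $u=v$, take instead a nondegenerate subinterval of $I$ that contains $u$ and has length at most $\epsilon_n$. Let $s_n(y)$ be the average of $m'$ over $J_n(y)$. In both cases $m(v)-m(u)=s_n(y)(v-u)$. Therefore, uniformly in $y$,

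$$\Delta_n(y)=g_2(y)-s_n(y)g_1(y)+o(1)=\frac1{|J_n(y)|}\int_{J_n(y)}\phi+o(1),\tag{9}$$

where the second equality uses the uniform continuity of $g$. Thus $\limsup\|\Delta_n\|\le\operatorname{ess\,sup}|\phi|$.

For the last claim, fix $\delta>0$. The set $\{|g_1|\ge\delta\}$ is a compact subset of $U$, and $s_n\to m'$ uniformly on it. Outside this set, $|s_ng_1-m'g_1|\le2L\delta$. Now use the first equality in (9). ∎

**Proof of Theorem 4.2.** Let $\Phi_n(h,g)=(\Delta_n,\|\Delta_n\|)\in L^p(I)\times\mathbb R$, where $\Delta_n$ is formed from $h$ and $g$ as in Lemma A.2. Let $\Phi(g)=(\phi,\operatorname{ess\,sup}|\phi|)$, which is Lipschitz in $g$.

By Lemma A.2, dominated convergence and a subsequence argument, $\Phi_n(h,g)-\Phi(g)\to0$ uniformly over those pairs in any fixed compact set at which $\Phi_n$ is defined. By Proposition 2.1(b), the unconditional laws of $(W_n,W_n^*)$ are tight. Consequently

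$$\Phi_n(0,W_n)=\Phi(W_n)+o_p(1),\qquad\Phi_n(W_n,W_n^*)=\Phi(W_n^*)+o_p(1).\tag{10}$$

The left sides are the two statistics in (a). Part (a) follows from Proposition 2.1(b).

For sufficiency in (b), note that $W_n$ and $G$ lie almost surely in the closed subspace where $g_1=0$ outside $U$. On this subspace, $g\mapsto\phi$ is a bounded linear map into $C(I)$. Repeat the argument above, using the last claim of Lemma A.2. Necessity follows from Theorem 4.1(b). ∎

In the next two lemmas $m$ is only assumed continuous. Define

$$\tau_\epsilon(g)=\epsilon^{-1}\max_{x\in I}D(\gamma(x)-\epsilon g(x)),\qquad\Lambda g(z)=-\langle\nu(z),g(\kappa(z))\rangle,\qquad S(g)=\operatorname{ess\,sup}\Lambda g.$$

Both $\tau_\epsilon$ and $S$ are 1-Lipschitz on $C(I,\mathbb R^2)$, and $S$ is convex.

**Lemma A.3** *For all $\epsilon>0$ and $g,h\in C(I,\mathbb R^2)$, with $w=h+g$,*

$$\big|\epsilon^{-1}e(\Gamma[\epsilon h],\Gamma[\epsilon w])-\tau_\epsilon(g)\big|\le\omega\big(w;2\epsilon(\|g\|+\|h\|)\big),\tag{11}$$

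$$\tau_\epsilon(g)\le S(g)+\omega(g;2\epsilon\|g\|).\tag{12}$$

*Proof.* Fix $x$ and compare the minima over $y\in I$ of

$$|\gamma(x)+\epsilon h(x)-\gamma(y)-\epsilon w(y)|\quad\text{and}\quad|\gamma(x)-\epsilon g(x)-\gamma(y)|.$$

Taking $y=x$ shows that both minima are at most $\epsilon\|g\|$. The first coordinates then show that any minimizer of either expression satisfies $|x-y|\le2\epsilon(\|g\|+\|h\|)$. The vectors inside the two norms differ by $\epsilon\{w(x)-w(y)\}$. Hence the minima differ by at most $\epsilon$ times the right side of (11). Maximizing over $x$ proves (11).

For (12), fix $x$ and $r>0$. For $u\in\mathbb R^2$ with $|u|<r$, consider the segment

$$z_s=\gamma(x)+u-sg(x),\qquad0\le s\le\epsilon.$$

By Fubini's theorem, we can choose $u$ such that, for almost every $s$, the point $z_s$ is regular and $\Lambda g(z_s)\le S(g)$. For such $s$,

$$|\kappa(z_s)-x|\le|\gamma(\kappa(z_s))-\gamma(x)|\le2|z_s-\gamma(x)|\le2r+2\epsilon\|g\|.$$

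The function $s\mapsto D(z_s)$ is Lipschitz, so

$$D(z_\epsilon)-D(z_0)=-\int_0^\epsilon\langle\nu(z_s),g(x)\rangle\,ds\le\epsilon\{S(g)+\omega(g;2r+2\epsilon\|g\|)\}.$$

The left side is at least $D(\gamma(x)-\epsilon g(x))-2r$. Let $r\to0$ and maximize over $x$. ∎

**Lemma A.4** *Put*

$$\Delta_n(z)=\{\operatorname{dist}(z,\Gamma[\epsilon_nw_n])-\operatorname{dist}(z,\Gamma[\epsilon_nh_n])\}/\epsilon_n.$$

*Then $|\Delta_n|\le\|g_n\|$, and $\Delta_n\to\Lambda g$ at every regular point. Moreover, $\sup\Delta_n\to S(g)$ and $\sup(-\Delta_n)\to S(-g)$.*

*Proof.* The bound follows from the triangle inequality. Fix a regular $z$, and let $x_n$ minimize $|z-\gamma(x)-\epsilon_nw_n(x)|$. Every limit point of $x_n$ minimizes $|z-\gamma(x)|$, so $x_n\to\kappa(z)$. The unit vectors $\nu_n=(z-\gamma(x_n))/|z-\gamma(x_n)|$ therefore tend to $\nu(z)$. By convexity of the norm,

$$\operatorname{dist}(z,\Gamma[\epsilon_nw_n])\ge D(z)-\epsilon_n\langle\nu_n,w_n(x_n)\rangle=D(z)+\epsilon_n\Lambda(h+g)(z)+o(\epsilon_n).$$

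The choice $x=\kappa(z)$ gives a matching upper bound. Subtracting the corresponding expansion for $h_n$ yields $\Delta_n(z)\to\Lambda g(z)$.

It follows that $\liminf\sup\Delta_n\ge S(g)$. By (3), (11), (12) and the equicontinuity of convergent sequences, $\sup\Delta_n\le S(g_n)+o(1)=S(g)+o(1)$. The claim for $-\Delta_n$ follows on replacing $(h_n,g_n)$ by $(w_n,-g_n)$. ∎

**Proof of Theorem 4.3.** With $\Delta_n$ as in Lemma A.4, define the maps

$$\Phi_n(h,g)=(\Delta_n,\sup\Delta_n,\|\Delta_n\|),\qquad\Phi(g)=(\Lambda g,\ S(g),\ \max\{S(g),S(-g)\})$$

into $L^p(\Omega)\times\mathbb R^2$. The map $\Phi$ is Lipschitz. By Lemma A.4 and dominated convergence, $\Phi_n(h,g)-\Phi(g)\to0$ uniformly on compact sets. Hence (10) holds for these maps. Since $\zeta=\Lambda G$, Proposition 2.1(b) completes the proof. ∎

**Proof of Corollary 5.1.** For (a), let $F(r)=P\{S(G)\le r\}$. The functional $S$ is convex and $S(g)\le\|g\|$. By (F4), $F$ is positive and log-concave on $(0,\infty)$. It is therefore continuous there, and strictly increasing as long as $F<1$.

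By Fubini's theorem, for almost every $z$ we have $\zeta(z)\le S(G)$ almost surely. Choosing such a $z$ with $\operatorname{var}\zeta(z)>0$ gives $F(0)\le1/2$. So $F(q)=1-\alpha$ has a unique solution, and $q>0$.

Theorem 4.3 now implies $\hat q_n\to q$ in probability. By (3), the coverage probability equals $P\{\sup\zeta_n\le\hat q_n\}$, which tends to $F(q)$.

Part (b) follows in the same way from Theorem 4.2(a), with $S$ replaced by the continuous seminorm $g\mapsto\operatorname{ess\,sup}|g_2-m'g_1|$. ∎

**Proof of Theorem 5.1.** Constants $C$ depend only on $(\beta,M,T)$. It suffices to consider $n\ge n_0(\beta,M,T)$. Put $k=\lceil n^{1/8}\rceil$ and $\delta=T/k$, and use the grid $\{j\delta:0\le j\le k\}$.

*Step 1: oscillations.* Consider the class of increments $V(x)-V(y)$ with $|x-y|\le2\delta$. By (5) with constant $L$, their $L^2$ norms are smaller than $\sigma=Ck^{-b}$, and $\operatorname{Log}N(s)\le C\operatorname{Log}(1/s)$. The same holds for the increments of $H$. Both classes have bounded envelopes, so the second term in (F2) vanishes for $n\ge n_0$. Hence

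$$E\,\omega(W_n;2\delta)\le C\rho_n,\qquad E\|W_n\|\le Ck,\tag{13}$$

where the second bound follows from the first by summing over the grid.

The empirical law of the data also belongs to $\mathcal P(\beta,M)$. Its mean warp is $\bar X_n$, so its version of $W_n$ is $W_n^*\circ\bar H_n^{-1}$. This process therefore satisfies (13) conditionally on the data.

Define $\mathcal E_1=\{4\epsilon_n\|W_n\|\le\delta\}$ and $\mathcal E_2=\{4\epsilon_n\|W_n^*\|\le\delta\}$. By Markov's inequality, each fails with probability at most $Ck^2\epsilon_n\le C\rho_n$. On $\mathcal E_1$, $|x-y|\le\delta$ implies $|\bar H_n(x)-\bar H_n(y)|\le2\delta$. Thus

$$E^*\omega(W_n^*;\delta)\le C\rho_n\quad\text{on }\mathcal E_1.\tag{14}$$

*Step 2: comparison on the grid.* Let $f$ be 1-Lipschitz on $\mathbb R^{2k+2}$, and convolve it with the centered Gaussian law with covariance $k^{-2}$ times the identity. This changes $f$ by at most $Ck^{-1/2}$. The second and third derivatives of the smoothed function have operator norms at most $Ck$ and $Ck^2$.

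Let $\Sigma$ and $\hat\Sigma$ be the true and empirical covariance matrices of $(H,V)$ on the grid. Conditionally on the data, replace the centered bootstrap summands one at a time by independent centered summands from $P$. Before normalization, all summands have Euclidean norm at most $C\sqrt k$. By third-order Taylor expansion, as in Lindeberg's method, the expectations of $f$ at the grid values of $W_n^*$ and of $W_n$ differ by at most

$$Ck^{-1/2}+Ck\sum_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|+Ck^{7/2}n^{-1/2}.$$

This bound does not depend on $f$. Since $E|\hat\Sigma_{ij}-\Sigma_{ij}|\le Cn^{-1/2}$, its expectation is at most $Ck^{-1/2}\le C\rho_n$.

Linear interpolation from the grid changes a function $g$ by at most $\omega(g;\delta)$. Write $\mathcal L$ for laws and $\mathcal L^*$ for conditional laws. Using (13) and (14), we obtain

$$E\,d_{BL}\{\mathcal L^*(W_n^*),\mathcal L(W_n)\}\le C\rho_n.\tag{15}$$

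*Step 3: comparison of the statistics.* Put $S_n=\sup\zeta_n$ and $S_n^*=\sup\zeta_n^*$. On $\mathcal E_1\cap\mathcal E_2$, inequality (11) gives

$$|S_n-\tau_{\epsilon_n}(W_n)|+|S_n^*-\tau_{\epsilon_n}(W_n^*)|\le2\omega(W_n;\delta)+\omega(W_n^*;\delta).$$

The functional $\tau_{\epsilon_n}$ is nonrandom and 1-Lipschitz. By (13)–(15),

$$E\chi_n\le C\rho_n,\qquad\text{where }\chi_n=d_{BL}\{\mathcal L^*(S_n^*),\mathcal L(S_n)\}.\tag{16}$$

For the vertical band, let $\beta=1$. Then $m$ is $M$-Lipschitz, and we extend it by constants outside $I$. The functional

$$\tau^v(g)=\sup_{x\in I}\big|g_2(x)-\{m(x+\epsilon_ng_1(x))-m(x)\}/\epsilon_n\big|$$

is $(1+M)$-Lipschitz, and $\|\xi_n\|=\tau^v(W_n)$ by (6). Apply (8) with $h_n=W_n$ and $g_n=W_n^*$. It gives

$$u=v+\epsilon_nA_n^*(v)+\epsilon_n\{A_n(v)-A_n(u)\},$$

$$\xi_n^*(y)=B_n^*(v)-\{m(u)-m(v)\}/\epsilon_n+B_n(v)-B_n(u).$$

As $y$ ranges over $I$, so does $v$. On $\mathcal E_1\cap\mathcal E_2$ we have $|u-v|\le\delta$, and hence

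$$\big|\|\xi_n^*\|-\tau^v(W_n^*)\big|\le(1+M)\,\omega(W_n;\delta).$$

So (16) also holds with $S_n=\|\xi_n\|$ and $S_n^*=\|\xi_n^*\|$.

*Step 4: coverage.* In either case, let $F$ be the distribution function of $S_n$, and let $F^*$ and $\hat q$ be the conditional distribution function and $(1-\alpha)$-quantile of $S_n^*$. The band with parameter $r$ contains $\Gamma$ exactly when $S_n\le r$. Piecewise linear test functions give, for all $r$,

$$F^*(r)\le F(r+\eta)+\chi_n/\eta,\qquad F(r-\eta)\le F^*(r-\eta/2)+2\chi_n/\eta.$$

Let $a=\sqrt{\rho_n/\eta}$. By (16), the event $\{\chi_n\le\eta a\}$ fails with probability at most $Ca$. On this event, taking $r=\hat q$ yields

$$F(\hat q+\eta)\ge1-\alpha-a,\qquad F(\hat q-\eta)\le1-\alpha+2a.$$

Consequently,

$$P(S_n>\hat q+\eta)\le P\{F(S_n-)\ge1-\alpha-a\}+Ca\le\alpha+(C+1)a,$$

$$P(S_n\le\hat q-\eta)\le P\{F(S_n)\le1-\alpha+2a\}+Ca\le1-\alpha+(C+2)a.\qquad∎$$
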